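# Polling Systems with Fixed Service Limits: The Tail of the Joint Queue-Length Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the tail of the stationary queue-length distribution of cyclic polling systems with any number of queues, Poisson arrivals and a non-zero switch-over time. Each queue is either $k$-limited, or has a constant time limit and exponential service times. The moment generating functions of the service and switch-over times are assumed to have open domains. These disciplines lack the branching property. Nevertheless, we find the exponential rate of every joint tail probability and, up to its boundary, the region of $[1,\infty)^M$ where the joint generating function converges. The decay rate of a single queue follows from three scalar equations. When all queues are $k$-limited, we prove for almost all stable arrival rates that $\mathbb P(N_1=n)\sim c\,n^{-\kappa}\zeta^{-n}$, and we identify $\kappa$. Finally, we give a system of three identical queues whose generating function is not algebraic at any stable load.

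## 1 Introduction

A polling system consists of several queues that take turns to use one server. What can be computed for such a system depends largely on the service discipline. If the discipline has the branching property of Resing [15], as exhaustive and gated service do, the joint queue-length probability generating function (p.g.f.) is an explicit infinite product.

Under exhaustive or gated service, however, one long queue can hold the server for a long time. The usual remedy is to limit the number of jobs served in a visit, or the duration of the visit. Either limit destroys the branching property, and systems with more than two queues have mostly been treated numerically [3, 11]. In particular, Al Hanbali, de Haan, Boucherie and van Ommeren [1] relate the p.g.f.s at the two ends of a visit, and iterate these relations to reach the steady state. The relations do not reveal where the limit converges or how its coefficients decay. Yet this is what one needs to know about a service limit, whose purpose is to protect the other queues against large backlogs.

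For two queues, the tails are well studied. Chang and Down [5] obtain exact asymptotics for an exponential $k$-limited model, and Ozawa [13] obtains decay rates for two-dimensional quasi-birth-and-death processes. For more queues, Delcoigne and de La Fortelle [6] find a sample-path rate function under Markovian routing of the server. To pass from such a function to the stationary tail, one must still optimize over all paths. In queueing networks this is hard, because the best way to fill one queue may be to fill another first and then drain it. The general results known to us in higher dimension give bounds on stationary decay rates [12, 14].

In this paper, we solve the problem for any number $M$ of queues. We assume Poisson arrivals, a non-zero switch-over time, and moment generating functions with open domains. A queue may be $k$-limited with general service times, or have a constant time limit and exponential service times. We obtain three results for the stationary queue-length vector $N$ at polling instants.

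1. For every $x\ge0$, we express $\lim n^{-1}\log\mathbb P(N\ge nx)$ as a finite-dimensional optimization problem. It suffices to consider paths with at most $M$ linear pieces, along which no queue ever decreases. This also gives the region of convergence of the joint p.g.f., up to its boundary (Theorem 1).
2. The decay rate $\zeta$ of a single queue is determined by three scalar equations, whatever the value of $M$ (Theorem 2).
3. If all queues are $k$-limited, then $\mathbb P(N_1=n)\sim c\,n^{-\kappa}\zeta^{-n}$ outside an explicit null set of arrival rates (Theorem 3). The exponent $\kappa$ can be irrational when $M=3$, and the p.g.f. is then not algebraic.

The main new step is in Section 4. We cut the past according to how late the server is with respect to clocks of different speeds. On each piece, suitable exponential tilts turn out to be monotone in time, and this rules out any gain from draining a queue. For Theorem 3, we borrow the idea of a bridge along a boundary from Foley and McDonald [9], and we use the limit theorem of Denisov and Wachtel [7, 8] for random walks in cones. Irrational exponents were used to exclude closed forms by Bostan, Raschel and Salvy [4].

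Section 2 describes the model, and Section 3 introduces its exponential tilts. Section 4 treats the joint queue length and Section 5 a single queue. In Section 6 we derive the exact asymptotics for the $k$-limited discipline, and in Section 7 we work out a symmetric model. Section 8 concludes.

## 2 Model

One server visits the queues $Q_1,\dots,Q_M$ in cyclic order. Jobs arrive at $Q_j$ in a Poisson stream of rate $\lambda_j>0$. Their service times are distributed as $B_j$, with mean $b_j>0$. Every visit to $Q_j$, also an empty one, is followed by a switch-over time distributed as $S_j$. All these variables and streams are independent, and $s=\sum_j\mathbb ES_j>0$. Put
$$\beta_j(w)=\log\mathbb Ee^{wB_j},\qquad \sigma(w)=\sum_j\log\mathbb Ee^{wS_j}.$$
We assume that each of these functions is finite on an open set and infinite outside it. This holds for phase-type, gamma and bounded distributions.

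A visit ends when the queue is empty or its limit is reached. We allow two types of queue, and describe each by two functions.

- **$k$-limited.** At most $k_j$ jobs are served in a visit. Put $\varphi_j(w)=k_j\beta_j(w)$ and $\chi_j(t)=k_jt$.
- **Time-limited.** A visit lasts at most a constant time $D_j$, after which service is preempted, and $B_j$ is exponential. Put $\varphi_j(w)=D_jw$ and $\chi_j(t)=D_j(1-e^{-t})/b_j$.

Let $(-\infty,\bar w)$ be the set where $\sigma$ and all $\varphi_j$ are finite. Define
$$\psi_j(t,w)=\varphi_j(w)-\chi_j(t).$$
This function is convex, and $\psi_j(t,w)\ge0$ if and only if $t\le\beta_j(w)$. For $\tau>0$, let $\ell_j(\tau)$ be the minimizer of $t\mapsto\lambda_j\tau(e^t-1)-\chi_j(t)$. It solves $\lambda_j\tau e^t=\chi_j'(t)$, and it decreases strictly to $-\infty$ as $\tau$ grows.

We impose the usual stability condition (see [10]):
$$\rho:=\sum_j\lambda_jb_j<1,\qquad \lambda_j\tau_0<\chi_j'(0)\ \text{ for all } j,\qquad\text{where }\tau_0=\frac{s}{1-\rho}.\tag{1}$$

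Let $T(m)$ be the start of the $m$-th visit to $Q_1$, with $T(0)=0$, and let $N(m)$ be the vector of queue lengths at that time. This Markov chain can move from $0$ to any state in one cycle. We write $N$ for a vector with its stationary law.

We close with some notation. Inequalities between vectors hold coordinatewise, $x_A$ is the restriction of $x$ to the index set $A$, and $e_1$ is the first unit vector. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Tilted systems

For $t\in\mathbb R^M$ and $w<\bar w$, put
$$\Lambda(t)=\sum_j\lambda_j(e^{t_j}-1),\qquad r=w-\Lambda(t).$$
A *step* is a visit or a switch-over. To a step with duration $\Delta T$ and queue-length increment $\Delta N$, we attach the factor
$$\exp(t\cdot\Delta N+r\Delta T-\gamma).\tag{2}$$
For a switch-over, $\gamma=\log\mathbb Ee^{wS_j}$. For a visit to $Q_j$ that uses a fraction $u$ of its limit, $\gamma=u\psi_j(t_j,w)$.

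The factor (2) has conditional mean one. For a switch-over, and for each service in a $k$-limited visit, this follows by conditioning on the duration. For a time-limited visit, (2) is the usual exponential martingale of a jump process, stopped at a bounded time. If $U_j(m)$ is the sum of the fractions used by $Q_j$ in $m$ cycles, the product of the factors is
$$Z(m)=\exp\Big(t\cdot(N(m)-N(0))+rT(m)-m\sigma(w)-\sum_jU_j(m)\psi_j(t_j,w)\Big).$$

The law $\tilde{\mathbb P}$ with density $Z(m)$ is again that of a polling system, which we call the *regime* $(t,w)$. Its arrival rates are $\tilde\lambda_j=\lambda_je^{t_j}$. The laws of the switch-over times and the $k$-limited service times are tilted with parameter $w$. A time-limited queue has service rate $e^{-t_j}/b_j$.

The *cycle time* $\tau$ of the regime is the solution of
$$\tau=\sigma'(w)+\sum_ju_j\varphi_j'(w),\qquad u_j=\min\{1,\tilde\lambda_j\tau/\chi_j'(t_j)\}.\tag{3}$$
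It is unique and continuous in $(t,w)$, since the right side divided by $\tau$ decreases strictly from $\infty$ to $0$. The *growth vector* $v$ and the *cost* $J$ of the regime are
$$v_j=\tilde\lambda_j\tau-u_j\chi_j'(t_j),\qquad J=t\cdot v+r\tau-\sigma(w)-\sum_ju_j\psi_j(t_j,w).\tag{4}$$
We say that $Q_j$ is *saturated* if $u_j=1$, that is, if $t_j\ge\ell_j(\tau)$. It *grows* if $v_j>0$, that is, if $t_j>\ell_j(\tau)$.

For all $t'$ and $w'<\bar w$, we have
$$J\ge t'\cdot v+(w'-\Lambda(t'))\tau-\sigma(w')-\sum_ju_j\psi_j(t'_j,w').\tag{5}$$
Indeed, the right side is concave in $(t',w')$, and its gradient vanishes at $(t,w)$. In particular, $J\ge0$.

Fix a regime and let $\mathcal L$ be its set of unsaturated queues. We may *force* a queue outside $\mathcal L$, so that it always uses its full limit and its length is allowed to become negative. A *block* runs from the start of a cycle to the first later start of a cycle at which $N_{\mathcal L}=0$. Its *size* $R$ is the total number of cycles, arrivals and departures in it.

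**Lemma 1.** *Whichever queues outside $\mathcal L$ are forced,*
$$\tilde{\mathbb E}_xe^{cR}+\sup_m\tilde{\mathbb E}_xe^{c|N_{\mathcal L}(m)|}\le Ce^{C|x_{\mathcal L}|}.$$
*If all of them are forced, then $T(m)/m\to\tau$, $U_j(m)/m\to u_j$ and $N(m)/m\to v$ almost surely.*

*Proof.* The mean service times are $\tilde b_j=\varphi_j'(w)/\chi_j'(t_j)$. Put $\tilde\rho=\sum_{j\in\mathcal L}\tilde\lambda_j\tilde b_j$. By (3),
$$(1-\tilde\rho)\tau=\sigma'(w)+\sum_{j\notin\mathcal L}\varphi_j'(w).\tag{6}$$
Hence $\tilde\rho<1$, and the mean time that the server spends outside $\mathcal L$ in a cycle is at most $(1-\tilde\rho)\tau$.

For $j\in\mathcal L$, put
$$\Phi_j(x)=\frac{x_j}{\tilde\lambda_j}+\frac1{1-\tilde\rho}\sum_{i\in\mathcal L}\tilde b_ix_i.$$
By Wald's identity, the mean increment of $\Phi_j$ in a cycle is at most $\tau-d_j/\tilde\lambda_j$, where $d_j$ is the mean number of departures from $Q_j$. As $x_j\to\infty$, we have $d_j\to\chi_j'(t_j)>\tilde\lambda_j\tau$. So the mean increment is uniformly negative for large $x_j$.

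The number of events in a cycle has an exponential moment, uniformly in $x$. Let $f=\sum_{j\in\mathcal L}e^{\varepsilon\Phi_j}$ with $\varepsilon$ small. The terms with large $x_j$ contract in mean, and the other terms are at most $Ce^{-c|x_{\mathcal L}|}f(x)$. Therefore
$$\tilde{\mathbb E}_xf(N(1))\le(1-c)f(x)+C.$$
From bounded $x_{\mathcal L}$, the chain reaches $N_{\mathcal L}=0$ in a bounded number of cycles, with probability bounded below. Both moment bounds now follow from the geometric drift criterion.

If all queues outside $\mathcal L$ are forced, the blocks after the first are i.i.d., so the limits exist. Arrival and departure rates agree on $\mathcal L$, and (6) identifies the limits. ∎

By (1), the regime $(0,0)$ has cycle time $\tau_0$ and no saturated queue. So the original chain is ergodic and $|N|$ has an exponential moment.

## 4 Joint queue length

In this section, we will find the exponential rate of $\mathbb P(N\ge nx)$. Call a finite sequence of regimes *monotone* if a queue that grows in one regime is saturated in all later ones. Define
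$$I(x)=\inf\Big\{\sum_is_iJ^{(i)}:\ s_i\ge0,\ \sum_is_iv^{(i)}\ge x\Big\},\tag{7}$$
where the infimum is also over monotone sequences. For a given sequence this is a linear program with $M$ constraints, so sequences of length at most $M$ suffice.

### 4.1 Lower bound

Take a monotone sequence and durations $s_i>0$ that are feasible in (7). Let $A_i$ be the set of queues that grow in one of the first $i$ regimes. In regime $i$, raise $t_j$ slightly for $j\in A_i$, and lower the other $t_j$ by a much smaller amount. Then the queues in $A_i$ grow and all others are unsaturated. Enlarge the $s_i$ slightly, so that the constraints with $x_j>0$ are strict. These changes alter the total cost arbitrarily little.

Start from the empty system and run one phase for each regime. Phase $i$ begins with $\lfloor\varepsilon n\rfloor$ cycles, in each of which every queue in $A_i$ gains a job and the other queues have no arrivals. This has probability at least $e^{-C\varepsilon n}$. Then change measure to regime $i$ for $\lfloor ns_i\rfloor$ cycles.

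By Lemma 1, with probability tending to one, no queue in $A_i$ empties during these cycles, so the system agrees with the one in which $A_i$ is forced. The other queue lengths remain tight. Over these cycles, $N/n$ increases by $s_iv^{(i)}+o(1)$ and $n^{-1}\log Z\to s_iJ^{(i)}$, in probability. Thus, with $m_n$ the total number of cycles,
$$\mathbb P(N\ge nx)\ge\mathbb P(N=0)\,\mathbb P_0(N(m_n)\ge nx)\ge\exp\Big(-n\sum_is_iJ^{(i)}-C\varepsilon n-o(n)\Big).$$
It follows that
$$\liminf_{n\to\infty} n^{-1}\log\mathbb P(N\ge nx)\ge-I(x).\tag{8}$$

### 4.2 Choice of the tilts

Let $\pi$ be an ordering of the queues. Let $\mathcal R_\pi$ consist of the regimes for which some initial segment of $\pi$, possibly empty, contains all growing queues and only saturated queues. Define $I_\pi$ as in (7), using arbitrary finite families from $\mathcal R_\pi$. Sorting such a family by its initial segments gives a monotone sequence, and every monotone sequence lies in some $\mathcal R_\pi$. Hence $I=\min_\pi I_\pi$.

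The function $I_\pi$ is sublinear on $\mathbb R^M$. It is finite because there is a regime in which all queues grow. By convex duality,
$$I_\pi(x)=\max_{\theta\in\mathcal D_\pi}\theta\cdot x,\qquad \mathcal D_\pi=\{\theta\ge0:\ \theta\cdot v\le J\text{ on }\mathcal R_\pi\}.\tag{9}$$

Fix $\theta\in\mathcal D_\pi$, and put
$$H(\tau,t,w)=\sigma(w)+\sum_j\psi_j(t_j,w)-(w-\Lambda(t))\tau.$$
For an initial segment $A$ of $\pi$, a set $F\supseteq A$ and $\tau>0$, let
$$t_j(w)=\begin{cases}\max\{\theta_j,\ell_j(\tau)\},&j\in A,\\ \ell_j(\tau),&j\in F\setminus A,\\ \min\{\beta_j(w),\ell_j(\tau)\},&j\notin F.\end{cases}\tag{10}$$
This is the unique minimizer of $H(\tau,\cdot,w)$ subject to $t_j\ge\theta_j$ on $A$ and $t_j\le\beta_j(w)$ off $F$. Hence
$$H_{A,F}(\tau)=\inf_wH(\tau,t(w),w)$$
is concave in $\tau$. The vector $\theta$ enters only through convex terms that do not involve $w$. Using $\chi_j(\beta_j(w))=\varphi_j(w)$, we find
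$$\frac d{dw}H(\tau,t(w),w)=\sigma'(w)+\sum_ju_j\varphi_j'(w)-\tau,\tag{11}$$
with $u_j$ given by the formula in (3). This derivative is non-decreasing in $w$. It does not increase when a queue is removed from $F$.

**Sign of $H_{A,F}$.** Suppose the infimum is attained at $w$. By (11), the regime $(t(w),w)$ has cycle time $\tau$. All queues in $F$ are saturated and only queues in $A$ grow, so the regime lies in $\mathcal R_\pi$. Moreover, $u_j\psi_j=\psi_j$ and $t_jv_j=\theta_jv_j$ for every $j$. By (4),
$$H_{A,F}(\tau)=\theta\cdot v-J\le0.$$

Suppose next that the infimum is finite but not attained. If $\bar w<\infty$, the function being minimized tends to infinity at $\bar w$. So (11) has a constant sign and tends to zero at $-\infty$ or at $+\infty$. Its limit there is a constant minus $\tau$. The infimum is therefore attained for all $\tau'$ close to $\tau$ on one side, and concavity again gives $H_{A,F}(\tau)\le0$.

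When $\theta=0$, the point $(t,w)=(0,0)$ is feasible and has value zero. It can be a minimizer only if the original system has cycle time $\tau$ and saturates $F$. Now replace $\theta$ by $(1-\varepsilon)\theta$, where $0<\varepsilon<1$, and keep the name $\theta$. Convexity in $\theta$ gives
$$H_{A,F}(\tau)<0\quad\text{unless }F=\emptyset\text{ and }\tau=\tau_0.\tag{12}$$

**A compact range.** We have $\Lambda(\theta)<\bar w$. To see this when $\bar w<\infty$, take $A=F=\{1,\dots,M\}$ and $\tau=\sigma'(w)+\sum_j\varphi_j'(w)$, and let $w\uparrow\bar w$. Then $\tau\to\infty$, so eventually $t(w)=\theta$. Also $\sigma(w)+\sum_j\varphi_j(w)\to\infty$, and (12) forces $w>\Lambda(\theta)$.

Fix $w_1\in(\Lambda(\theta),\bar w)$. Choose $\tau^*>\sigma'(w_1)+\sum_j\varphi_j'(w_1)$ so large that all $\ell_j(\tau^*)\le0$. By (12) and compactness, there is a compact interval $\mathcal W\subset(-\infty,\bar w)$, containing $0$ and $w_1$, such that
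$$\min_{w\in\mathcal W}H(\tau,t(w),w)\le-c\qquad\text{for all }F\ne\emptyset,\ A\subseteq F,\ \tau\in[\tau_0,\tau^*].$$
To each triple $(A,F,\tau)$ we assign the smallest minimizer $w$ in $\mathcal W$, together with $t=t(w)$ and $r=w-\Lambda(t)$.

**Lemma 2.** *Keep $\tau$ fixed, and remove a queue $i$ from $F$, and also from $A$ if it belongs to $A$. Then neither $r$ nor any $t_j$ with $j\ne i$ decreases.*

*Proof.* First keep $w$ fixed. By (10), $t_i$ does not increase, so $r$ does not decrease. The derivative (11) does not increase either. So the new minimizer $w'$ is at least $w$, and the new derivative is non-positive on $(w,w')$. On this interval each $t_j$ is non-decreasing, and almost everywhere
$$\tau\frac{dr}{dw}=\tau-\sum_{j:\,u_j<1}u_j\varphi_j'\ \ge\ \tau-\sigma'-\sum_ju_j\varphi_j'\ \ge0.\qquad∎$$

We record three special cases.

- If $A=F=\{1,\dots,M\}$ and $\tau=\tau^*$, then $t=\theta$ and $w\ge w_1$, so $r>0$.
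- If $F=\emptyset$ and $\tau=\tau_0$, then $w$, $t$ and $r$ are zero.
- If $F=\emptyset$ and $\tau>\tau_0$, then at $w=0$ we have $H\le0$ and $r\ge0$, while (11) is at most $s+\rho\tau-\tau<0$. So the minimizer is positive and has $H<0$. By the computation in Lemma 2, it also has $r\ge0$.

The values of $r$ are bounded. We can therefore choose a grid $\tau_0<\tau_1<\dots<\tau_K=\tau^*$ with spacing $\eta$, and then $c>0$, such that
$$H(\tau_i,t,w)+\eta r^-\le-c\quad\text{for every }(A,F,\tau_i)\text{ with }(F,i)\ne(\emptyset,0).\tag{13}$$

### 4.3 Upper bound

Consider the stationary system on the cycles before time $0$. For $1\le i\le K$, let $m_i$ be the last $m\le0$ at which $T(m)-m\tau_i$ is minimal. It is finite because $\tau_i>\tau_0$. These indices are non-decreasing in $i$. Put $m_0=-\infty$ and $m_{K+1}=0$, and call the cycles $m_i,\dots,m_{i+1}-1$ *piece* $i$. For $m_i\le m\le m_{i+1}$,
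$$T(m)-T(m_i)\ge(m-m_i)\tau_i\quad(i\ge1),\qquad T(m_{i+1})-T(m)\le(m_{i+1}-m)(\tau_i+\eta)\quad(i<K).\tag{14}$$

Call a visit *emptying* if its queue is empty when it ends. Consider a step in piece $i$. Let $A$ be the set of queues with no emptying visit from this step on, up to time $0$. Let $F$ be the set of queues with no emptying visit from this step on, up to the end of the piece.

The sets $A$ are nested, so they are initial segments of some ordering. Let $E_\pi$ be the event that they are initial segments of $\pi$. On $E_\pi$, give each step the tilt assigned to $(A,F,\tau_i)$, and call the resulting sequence of triples the *schedule*.

Far enough in the past, $(F,i)=(\emptyset,0)$ and the tilt is zero. Let $m$ be the number of cycles that contain a step with $(F,i)\ne(\emptyset,0)$. These are the last $m$ cycles. A schedule changes at most $(K+1)(M+1)$ times, so the number of schedules with a given $m$ is polynomial in $m$.

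Fix a schedule, and let $Z$ be the product of the factors (2) that it prescribes. Then $\mathbb EZ=1$. We bound the three parts of $\log Z$ on the event that this schedule occurs.

**Queue lengths.** Follow the schedule backwards. The last step is a switch-over, and it has $t\ge\theta$. Inside a piece, the tilt changes only at the end of an emptying visit. By Lemma 2, the only coordinate of $t$ that can decrease is that of the queue which is empty at this instant. On entering an earlier piece, $A$ is unchanged, $F$ becomes the set of all queues, and $\tau$ decreases. By (10), no coordinate of $t$ then decreases. Summation by parts gives
$$\sum t\cdot\Delta N\ge\theta\cdot N(0).$$

**Durations.** By Lemma 2, $r$ is non-increasing in forward time within a piece. Thus $r^+$ is a positive combination of boundedly many indicators of initial stretches of the piece. The same holds for $r^-$ and final stretches. Also, $r\le0$ in piece $0$ and $r\ge0$ in piece $K$. Applying (14) to each stretch gives
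$$\sum r\Delta T\ge\sum_{\text{cycles}}(r\tau_i-\eta r^-)-C.$$
Here and below, the boundedly many cycles in which the tilt changes are absorbed in $C$.

**Normalizing terms.** A visit to a queue in $F$ uses its full limit. For a queue outside $F$, we have $\psi_j\ge0$. In both cases $u\psi_j\le\psi_j$. So the terms $\gamma$ of a cycle add up to at most $\sigma(w)+\sum_j\psi_j(t_j,w)$.

These three bounds and (13) yield $\log Z\ge\theta\cdot N(0)+cm-C$. Summing over the schedules, we obtain
$$\mathbb E\big[e^{\theta\cdot N(0)};E_\pi\big]\le\sum_{m\ge1}Cm^Ce^{-cm}<\infty.\tag{15}$$

Apply Markov's inequality, let $\varepsilon\downarrow0$, and use (9). This gives $\limsup n^{-1}\log\mathbb P(N(0)\ge nx,E_\pi)\le-I_\pi(x)$. Summing over $\pi$ and using (8) proves the first part of the following theorem.

**Theorem 1.** *Under the assumptions of Section 2, for every $x\ge0$,*
$$\lim_{n\to\infty}\frac1n\log\mathbb P(N\ge nx)=-I(x).$$
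*Moreover, let $\mathcal D=\{\theta\ge0:\ \theta\cdot v\le J\text{ for every regime}\}$. Then $\mathbb Ee^{(1-\varepsilon)\theta\cdot N}<\infty$ for $\theta\in\mathcal D$ and $0<\varepsilon<1$, while $\mathbb Ee^{\theta\cdot N}=\infty$ for every $\theta\ge0$ outside $\mathcal D$.*

In the second part, finiteness follows from (15), since $\mathcal D\subseteq\mathcal D_\pi$ for all $\pi$. Divergence follows from (8), since $I(v)\le J$ for each regime.

**Remark 1.** For any non-zero $y\ge0$, the same argument shows that the tail of $y\cdot N$ has exponential rate $\inf J/(y\cdot v)$, taken over the regimes with $y\cdot v>0$. This includes the total number of jobs.

## 5 Decay rate of a single queue

Without loss of generality, we consider $Q_1$. We will show that $I(e_1)$ is attained by the regime that satisfies
$$t_j=\operatorname{median}\{0,\ell_j(\tau),\beta_j(w)\}\ \ (j\ne1),\qquad w=\Lambda(t)>0,\qquad \sigma(w)+\sum_j\psi_j(t_j,w)=0.\tag{16}$$
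After substituting for $t_2,\dots,t_M$, equations (3) and (16) are three scalar equations in $(t_1,w,\tau)$.

**Existence.** Maximize $t_1$ over $t\ge0$ and $w$, subject to
$$\Lambda(t)\le w,\qquad \sigma(w)+\psi_1(t_1,w)+\sum_{j\ne1}\psi_j(t_j,w)^+\le0.\tag{17}$$
This program is convex. Its feasible set is compact, since the constraints imply $\lambda_1(e^{t_1}-1)\le w\le\chi_1'(0)t_1/s$. For small $\varepsilon$ and then small $w>0$, take
$$t_1=\big(b_1+s/\chi_1'(0)+\varepsilon\big)w,\qquad t_j=\beta_j(w)\ \ (j\ne1).$$
By (1), both constraints are then strict. So the maximum is positive and the Kuhn–Tucker conditions apply.

The conditions for $t_1$ and $w$ show that both multipliers are positive. Let $\tau$ be the first multiplier divided by the second. For $j\ne1$, the value $t_j$ minimizes $\lambda_j\tau(e^y-1)+\psi_j(y,w)^+$ over $y\ge0$, which gives the median in (16). The condition for $w$ is (3).

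**Uniqueness.** Take any regime that satisfies (16), and put $\phi_j(y)=\lambda_j\tau(e^y-1)-u_j\chi_j(y)$. We have $\psi_j\ge0$ and $u_j\psi_j=\psi_j$ for $j\ne1$. Hence $\psi_1<0$ and $t_1>0$, and
$$\Big[\sigma(w)+\sum_ju_j\varphi_j(w)-w\tau\Big]+\sum_j\phi_j(t_j)=(u_1-1)\psi_1\ge0.$$
With $\tau$ and the $u_j$ fixed, the bracket is convex in $w$, zero at the origin and stationary at $w$. So it is non-positive. Likewise, $\phi_j(t_j)<0$ whenever $j\ne1$ and $t_j>0$. Therefore
$$\phi_1(t_1)\ge0,\quad\text{with strict inequality if }t_j>0\text{ for some }j\ne1.\tag{18}$$
By strict convexity, $v_1=\phi_1'(t_1)>0$. The regime thus satisfies the Kuhn–Tucker conditions of (17), with multipliers $\tau/v_1$ and $1/v_1$. Since $\Lambda$ is strictly convex, it is unique.

**Optimality.** This regime has $J=t_1v_1$, so $I(e_1)\le t_1$. Take any regime in which $Q_1$ grows, with cost $J'$ and growth vector $v'$. Inequality (5), with $(t,w)$ as the test point, gives $J'\ge t\cdot v'\ge t_1v_1'$. Hence $I(e_1)=t_1$, and we arrive at the following result.

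**Theorem 2.** *Under the assumptions of Section 2, exactly one regime satisfies (16). With $\zeta=e^{t_1}$,*
$$\lim_{n\to\infty}\mathbb P(N_1\ge n)^{1/n}=1/\zeta.$$

The next section needs one further property of this regime.

**Lemma 3.** *Let $\theta=(0,t_2,\dots,t_M)$. Then $\mathbb E[e^{\theta\cdot N}(1+|N|)^q]<\infty$ for every $q$.*

*Proof.* By Theorem 1, Lemma 1 and Hölder's inequality, it suffices to show that $\theta'=(1+\varepsilon)\theta$ lies in $\mathcal D$ for some $\varepsilon>0$. We may assume that $\theta\ne0$. Then $H(\tau,\theta,w)=-\phi_1(t_1)<0$ by (18).

Put $w'=(1+\varepsilon)w$. Choose $\tau_-<\tau$ close to $\tau$, and then $\varepsilon$ small. We can arrange that $H(\tau_-,\theta',w')<0$, and that $\theta'_j\le\ell_j(\tau_-)$ whenever $\theta_j>0$. Convexity of $\beta_j$ gives $\psi_j(\theta_j',w')\ge0$ for all $j$. It follows that $w'>\Lambda(\theta')$, so $H(\tau',\theta',w')<0$ for all $\tau'\ge\tau_-$.

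Take a regime with cycle time $\tau'$, cost $J'$ and growth vector $v'$. If $\tau'\ge\tau_-$, then (5) gives $J'\ge\theta'\cdot v'-H(\tau',\theta',w')\ge\theta'\cdot v'$. If $\tau'<\tau_-$, use in (5) the restriction of $\theta'$ to the growing queues, with time tilt zero. This gives
$$J'\ge\theta'\cdot v'-\sum_{j:\,v'_j>0}\big[\lambda_j\tau'(e^{\theta_j'}-1)-\chi_j(\theta_j')\big].$$
Each bracket is non-positive, because either $\theta_j'=0$ or $0<\theta_j'\le\ell_j(\tau')$. ∎

## 6 $k$-Limited discipline

In this section all queues are $k$-limited, and we will refine Theorem 2 to an asymptotic equivalence. We work in the regime (16) and write $z_j=e^{t_j}$. Call a queue $j\ne1$

- *light* if $\lambda_j\tau e^{\beta_j(w)}<k_j$,
- *critical* if $\lambda_j\tau<k_j<\lambda_j\tau e^{\beta_j(w)}$,
- *overloaded* if $k_j<\lambda_j\tau$.

Denote these classes by $\mathcal L$, $\mathcal C$ and $\mathcal O$. We assume that
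$$k_j\notin\{\lambda_j\tau,\ \lambda_j\tau e^{\beta_j(w)}\}\quad\text{for all }j\ne1.\tag{19}$$

For fixed limits and distributions, (19) holds for almost all stable arrival rates. Indeed, suppose that it fails at $j$, and fix which of the three values each median in (16) takes. Then $w$ and the $\lambda_i$ with $i\ne1,j$ determine, smoothly and in this order, $\tau$, $\lambda_j$, $t$ and $\lambda_1$. The exceptional rates thus lie in finitely many smooth images of $(M-1)$-dimensional sets.

Let $d=|\mathcal C|$, and define for $i,j\in\mathcal C$
$$\Gamma_{ij}=k_i\mathbf 1_{\{i=j\}}+\frac{k_ik_jV}{\tau^2},\qquad V=\frac{\sigma''(w)+\sum_{j\notin\mathcal L}k_j\beta_j''(w)+\tau\sum_{j\in\mathcal L}\lambda_j\mathbb E[B_j^2e^{wB_j}]}{\big(1-\sum_{j\in\mathcal L}\lambda_j\mathbb E[B_je^{wB_j}]\big)^2}.$$
For $d\ge1$, a Brownian motion with covariance $\Gamma$ stays in the positive orthant up to time $n$ with probability of order $n^{-p/2}$, for some $p\ge1$. Put $\kappa=p+d/2$, and put $\kappa=0$ if $d=0$. Explicitly (see [8]),
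$$\kappa=\begin{cases}0,&d=0,\\ 3/2,&d=1,\\ 1+\sqrt{\lambda_*+(d/2-1)^2},&d\ge2,\end{cases}\tag{20}$$
where $\lambda_*$ is the principal Dirichlet eigenvalue of the spherical simplex cut out by the cone $\Gamma^{-1/2}\mathbb R_+^d$.

### 6.1 Reduction to a random walk

We have $\psi_j=0$ on $\mathcal L$ and $\psi_j>0$ on $\mathcal C\cup\mathcal O$. Also, $z_j=1$ on $\mathcal O$ and $z_j>1$ elsewhere. Put
$$W(m)=\exp\Big(-\sum_{j\in\mathcal C\cup\mathcal O}(m-U_j(m))\psi_j\Big),\qquad f_n(x)=\mathbf 1_{\{x_1=n\}}\prod_{j\ne1}z_j^{-x_j}.$$
As long as $Q_1$ uses its full limit, $Z(m)^{-1}=z^{N(0)-N(m)}W(m)$. Decompose the stationary chain at the last cycle that starts with $N_1<k_1$. For $n\ge k_1$, this gives
$$\mathbb P(N_1=n)=\zeta^{-n}\sum_x\alpha(x)z^x\Psi_n(x),\tag{21}$$
where $\alpha(x)=\mathbb P(N_1(-1)<k_1,\,N(0)=x)>0$ and
$$\Psi_n(x)=\sum_{m\ge0}\tilde{\mathbb E}_x\big[W(m)f_n(N(m));\ N_1(i)\ge k_1\text{ for }i<m\big].$$
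Since $\Lambda(t)=w<\bar w$, the p.g.f. of the arrivals in one cycle is uniformly bounded at a point beyond $z$. Hence Lemma 3 gives
$$\sum_x\alpha(x)z^x(1+|x|)^q<\infty\quad\text{for every }q.\tag{22}$$

Under $\tilde{\mathbb P}$ we use two auxiliary systems. In the *reduced* system, the queues in $\{1\}\cup\mathcal O$ are forced. In the *free* system $Y$, all queues outside $\mathcal L$ are forced. For the true or the reduced system, let $L(m)=\sum_{j\notin\mathcal L}k_j(m-U_j(m))$ be the number of lost services. If $Q_1$ loses none, then $W(m)\le e^{-cL(m)}$.

We couple the systems by stacks, as in [2]. Each queue has a stack whose $i$-th entry is the arrival vector during its $i$-th service. Each switch-over has a similar stack.

**Lemma 4.** *Start $N$ and $Y$ in the same state. On $\{L(m)\le l\}$, for $i\le m$ and $j\notin\mathcal L$,*
$$Y_j((i-l)^+)-k_jl\le N_j(i)\le Y_j(i)+l.$$
*Moreover, $Y_j(i)$ is non-decreasing in the initial state.*

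*Proof.* Say that one system is ahead of another if its initial state is at least as large and it has used at least as many entries of every stack. A visit to a light queue preserves this relation. For otherwise the second system would pass the entry at which the first one stops. The first must then have stopped because its queue was empty. At that entry the queue of the second is no longer, so it would stop too.

Outside $\mathcal L$, the system $N$ has used between $k_j(i-l)$ and $k_ji$ entries after $i$ visits. By induction over the steps, $Y$ is ahead of $N$, and $N$ is ahead of $Y$ delayed by $l$ cycles. Counting arrivals and departures gives the inequalities. The last claim follows in the same way. ∎

Start $Y$ with $Y_{\mathcal L}=0$, and let $X_i\in\mathbb Z^{1+d}$ be its coordinates in $\{1\}\cup\mathcal C$ after $i$ blocks. By Lemma 1, $X$ is a random walk with an exponential moment and mean step $\nu e_1$, where $\nu>0$. Every step with all coordinates at least $-k_j$ is possible, so $X$ is strongly aperiodic.

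The covariance of the critical coordinates is a multiple of $\Gamma$. Indeed, up to a tight error, $(1-\tilde\rho)(T(m)-m\tau)$ is the sum of two terms. One is the centred time spent outside $\mathcal L$. The other is the centred compound Poisson work input to $\mathcal L$ up to time $T(m)$. The two underlying processes are independent and $T(m)/m\to\tau$. So Donsker's theorem gives a central limit theorem for $T(m)$ with variance $V$. The critical queues receive Poisson streams of rates $k_j/\tau$, independent of $T$, which gives covariance $\Gamma$ per cycle.

Let $\mathcal E=\mathbb Z\times\mathbb Z_+^d$. We identify $\mathcal E$ with the states of the reduced system in which $N_{\mathcal L}=0$, ignoring the coordinates in $\mathcal O$. For this system, put
$$G(x,y)=\sum_m\tilde{\mathbb E}_x[W(m);N(m)=y],\qquad x,y\in\mathcal E.$$
The next two subsections show that
$$G(x,y)\le\frac{C(1+|x_{\mathcal C}|+|y_{\mathcal C}|)^C}{(1+|y_1-x_1|)^{\kappa}},\qquad\text{and}\quad\lim_{n\to\infty}n^\kappa G(x,y+ne_1)\text{ exists},\tag{23}$$
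and that the limit is positive for some $x=y$. If $d=0$, this is the renewal theorem for $X$. So we assume there that $d\ge1$.

### 6.2 The killed random walk

Let $P$ be the transition kernel of $X$ killed on leaving $\mathcal E$, and let $g=\sum_iP^i$. For small $\varepsilon>0$, put
$$\delta(x)=\min_{j\in\mathcal C}x_j,\qquad h(x)=(1+|x_{\mathcal C}|)^{p-1+\varepsilon}(1+\delta(x)).$$
Call a displacement $y$ *typical* if $y_1\ge0$ and $|y_{\mathcal C}|\le y_1^{1/2+\varepsilon}$. Call a bounded non-negative kernel $A$ *regular* if, for all small $\varepsilon$ and all $q$,
$$A(x,y)\le\frac{Ch(x)h(y)}{(1+|y_1-x_1|)^\kappa},\qquad\text{and}\quad A(x,y)\le\frac{C}{(1+|y-x|)^{q}}\ \text{ if }y-x\text{ is not typical}.\tag{24}$$

**Lemma 5.** *The kernel $g$ is regular, and $n^\kappa g(x,y+ne_1)$ has a positive limit for all $x,y$. For every $c>0$,*
$$\sup_x\sum_yg(x,y)e^{-c\delta(y)}<\infty.\tag{25}$$

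*Proof.* We use [8, Theorem 1 and Corollary 2]. Consider a centred random walk with all moments and non-singular covariance, killed on leaving an open convex cone. Start it at a point from which it can go arbitrarily far along an interior ray. Then it survives $i$ steps with probability asymptotic to $c\,i^{-p/2}$, where $p$ is the corresponding Brownian exponent. Given survival, its position divided by $\sqrt i$ converges to a law with a positive density on the cone. This applies to the critical coordinates of $X$, and to those of the reversed walk.

*Survival bounds.* Let $\mathsf s_i(x)$ be the probability of surviving $i$ steps from $x$. From $0$, the walk survives $a^2$ steps and ends with all critical coordinates at least $a$ with probability at least $ca^{-p}$. The Markov property and monotonicity in $x$ give
$$\mathsf s_i(x)\le C(1+|x_{\mathcal C}|)^pi^{-p/2}.$$
The same bound for one coordinate gives $\mathsf s_i(x)\le C(1+\delta(x))i^{-1/2}$.

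Put $a=1+\max_{j\in\mathcal C}x_j$. For $i<2a^2$, use the second bound. For $i\ge2a^2$, use the second bound on the first $a^2$ steps and the first bound afterwards, combining them by Hölder's inequality. In both cases,
$$\mathsf s_i(x)\le Ch(x)i^{-p/2}.\tag{26}$$

*Regularity.* Start the unkilled walk at $0$ and split it into two halves. The local limit theorem for one half and Chebyshev's inequality for the other give
$$\mathbb P(X_i=y)\le Ci^{-(d+1)/2}\big(1+(y_1-i\nu)^2/i\big)^{-1}.\tag{27}$$
Thus $g_a:=\sum_{i\ge a}P^i\le Ca^{-d/2}$, and $g$ is bounded. If $y$ is large and not typical, then $|y-i\nu e_1|\ge c\max(i,|y|)^{1/2+\varepsilon}$ for every $i$. Moment bounds for $X_i$ now give the second inequality in (24).

Let $n=y_1-x_1$ be large, and put $a=\lfloor n/(4\nu)\rfloor$. Paths with fewer than $3a$ steps contribute $O(e^{-cn})$, so
$$g(x,y)=\sum_{\xi,\xi'}P^a(x,\xi)\,g_a(\xi,\xi')\,P^a(\xi',y)+O(e^{-cn}).\tag{28}$$
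Applying (26) to the walk and to its reversal gives the first inequality in (24).

*The limit.* In (28), replace $y$ by $y+ne_1$ with $x,y$ fixed. The two outer factors have masses asymptotic to positive multiples of $n^{-p/2}$. After normalizing them, $(\xi_1'-\xi_1)/n\to1/2$ in probability. Also, $\xi_{\mathcal C}/\sqrt n$ and $\xi'_{\mathcal C}/\sqrt n$ converge in law to independent points of the open orthant.

Along deterministic sequences with such limits, $n^{d/2}g_a(\xi,\xi')$ converges to $1/\nu$ times the killed Brownian transition density at time $1/(2\nu)$. To see this, use (27) to restrict the sum to $i=(\xi_1'-\xi_1)/\nu+O(\sqrt n)$. Then apply the local limit theorem and the invariance principle for lattice bridges. Since $n^{d/2}g_a$ is bounded, the positive limit follows.

*The bound (25).* Consider one critical coordinate, killed below zero. Splitting a path into thirds shows that it goes from $a$ to $a$ in $i$ steps with probability at most $C(1+a)^2i^{-3/2}$. So from any start it visits $a$ at most $C(1+a)^2$ times in mean. Summing over $a$ and over the coordinates gives (25). ∎

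Regularity is preserved when $A(x,y)$ is replaced by
$$\sum_{a\ge0}e^{-ca}\max\{A(x',y'):\ |x'-x|,|y'-y|\le a\}.\tag{29}$$
The first bound in (24) changes by a factor polynomial in $a$. For the second, use the bound for $A$ with $\varepsilon/2$ when $a\le|y-x|^{1/4}$, and boundedness otherwise.

### 6.3 The reduced system

**Regularity of $G$.** Suppose that $L(m)=l$ and $N(m)=y$. Let $i$ be the number of blocks that $Y$ has completed after $(m-l)^+$ cycles. Let $R_l$ be the total size of its next $l+1$ blocks.

By Lemma 4, the critical coordinates of $X_0,\dots,X_i$ are at least $-l$, and $|X_i-y|\le CR_l$. For fixed $i$, at most $R_l$ values of $m$ are possible, and $R_l$ is independent of $X_0,\dots,X_i$. Furthermore, $W(m)\le e^{-cl}$, and $\sum_le^{-cl}\tilde{\mathbb E}e^{c'R_l}<\infty$ for small $c'$. Shift the critical coordinates by $l$, and sum over $i$ and $l$. This bounds $G$ by a multiple of (29) with $A=g$. Hence $G$ is regular, which proves the bound in (23).

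**Existence of the limit.** Let $Q$ be the kernel of one block of the reduced system, weighted by $W$, so that $G=\sum_iQ^i$. A block from $x$ loses no service if the free block has size less than $\delta(x)$. By Lemma 1, the kernel $\Delta=Q-P$ therefore satisfies
$$|\Delta(x,y)|\le Ce^{-c(\delta(x)+|y-x|)}.\tag{30}$$

Put $A=\mathbf I+G|\Delta|$ and $A'=\mathbf I+|\Delta|G$, where $\mathbf I$ is the identity kernel. Apart from their identity terms, $A(x,\xi)$ and $A'(\xi,y)$ are bounded by $e^{-c\delta(\xi)}$ times regular kernels. For fixed $x$ and $y$, we claim that
$$\sum_\xi A(x,\xi)h(\xi)<\infty,\qquad\sum_\xi h(\xi)A'(\xi,y)<\infty.\tag{31}$$
In the first sum, the typical displacements with first coordinate $i$ contribute at most
$$Ci^{-\kappa+(p-1)+(d-1)/2+O(\varepsilon)}=Ci^{-3/2+O(\varepsilon)}.$$
The other displacements are summable by (24). The second sum is treated in the same way.

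Products of two or three regular kernels converge. Indeed, suppose the largest displacement in a term is much larger than the total displacement. Then some displacement of comparable size is not typical, and (24) applies. This justifies the resolvent identities $G=g+G\Delta g=g+g\Delta G$.

Write $\Delta=\Delta_-+\Delta_+$, where $\Delta_-$ keeps the rows whose first coordinate is below $n/2$. The two resolvent identities give
$$G=(\mathbf I+G\Delta_-)\,g\,(\mathbf I+\Delta_+G)-G\Delta_+\,g\,\Delta_-G.\tag{32}$$
Evaluate (32) at $(x,y+ne_1)$, and let $(\xi,\xi')$ be the arguments of $g$. The summands are bounded by $A(x,\xi)g(\xi,\xi')A'(\xi',y+ne_1)$.

Discard the terms with a $\Delta$-jump longer than $n/8$. Discard also those in which one of the three displacements is longer than $n/10$ and not typical. By (24), (30) and the preceding observation, the discarded terms total $O(n^{-q})$ for every $q$.

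Among the remaining terms, those with $\xi_1'-\xi_1\ge n/4$ all come from the first product in (32). For them, $n^\kappa g(\xi,\xi')\le Ch(\xi)h(\xi')$. By (31), Lemma 5 and dominated convergence in $(\xi,\xi'-ne_1)$, their sum multiplied by $n^\kappa$ converges.

In all other remaining terms, both $\xi_1$ and $\xi_1'$ lie in $[n/4,7n/8]$, and the two outer displacements are typical. Over this range,
$$\sum_\xi A(x,\xi)\le Cn^{1-\kappa+(p+d-2)/2+O(\varepsilon)},\qquad A'(\xi',y+ne_1)\le Cn^{-\kappa+(p-1)/2+O(\varepsilon)}e^{-c\delta(\xi')}.$$
By (25), these terms total $O(n^{-\kappa-1/2+O(\varepsilon)})$. So the limit in (23) exists.

**Positivity.** Let $P_a$ be the restriction of $P$ to $\{\delta\ge a\}$, and let $Q_a\le P_a$ keep only the blocks that lose no service. Then $Q_a\le Q$, and $P_a-Q_a$ satisfies (30) uniformly in $a$. With $g^{(a)}=\sum_iP_a^i$, the resolvent identity gives
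$$G\ge g^{(a)}-g^{(a)}(P_a-Q_a)g^{(a)}\quad\text{on }\{\delta\ge a\}.$$
Take $x=(0,a,\dots,a)$ and translate it to the origin. We obtain
$$G(x,x+ne_1)\ge g(0,ne_1)-Ce^{-ca}\sum_{\xi,\xi'}g(0,\xi)\,e^{-c(\delta(\xi)+|\xi'-\xi|)}\,g(\xi',ne_1).$$
Split the sum at $\xi_1=n/2$. By (24) and the computation that gave (31), it is $O(n^{-\kappa})$. For large $a$, Lemma 5 now shows that the limit in (23) is positive.

### 6.4 Limit for $n\to\infty$

We now allow any $d\ge0$. Let $\Psi_n^\circ(x)=\sum_m\tilde{\mathbb E}_x[W(m)f_n(N(m))]$, computed in the reduced system. Split each path at the end of its first block and at the start of its last, incomplete block.

By Lemma 1, the size of the first block has $q$-th moment at most $C(1+|x|)^q$. In particular, the paths that end within it contribute at most $C(1+|x|)^Cn^{-\kappa-1}$. The middle part of a path contributes $G$. A last block that starts at $y+ne_1$ contributes a factor that does not depend on $n$. This factor is at most $Ce^{-c|y|}$, because $z_j>1$ on $\mathcal C$. Hence (23) and dominated convergence show that
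$$n^\kappa\Psi_n^\circ(x)\ \text{ converges, and is at most }C(1+|x|)^C.\tag{33}$$
The limit does not depend on $x_1$ or $x_{\mathcal O}$. It is positive for $x_{\mathcal L}=0$ and a suitable $x_{\mathcal C}$.

It remains to remove the forcing. The true and the reduced system agree up to the first time $m_\partial$ at which the chain is in
$$\partial=\{x:\ x_j<k_j\text{ for some }j\in\{1\}\cup\mathcal O\}.$$
For the true system, let $\mathsf K(x,y)=\mathbf 1_{\{x_1\ge k_1\}}\tilde{\mathbb E}_x[W(1);N(1)=y]$. Let $\mathsf K^\circ$ be the weighted one-cycle kernel of the reduced system. We claim that, for every $q$,
$$\sum_{y\in\partial}\mathsf K^m(x,y)(1+|y|)^q\le Ce^{-cm}(1+|x|)^q.\tag{34}$$

To prove this, put $l=\lfloor\varepsilon m\rfloor$. Paths with $L(m)>l$ have exponentially small weight. On the other paths, $N(m)\in\partial$ implies $Y_j(m-l)<k_j(l+1)$ for some $j\in\{1\}\cup\mathcal O$, by Lemma 4. This event is most likely when $Y$ starts from $0$. For small $\varepsilon$ its probability is exponentially small, since $v_j>0$ and the blocks have an exponential moment. This proves (34) for $q=0$, and the Cauchy–Schwarz inequality gives the general case.

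Let $\Psi_n^\partial$ be the part of $\Psi_n$ that comes from $m\le m_\partial$. Decomposing at the first and at the last visit to $\partial$, respectively, we get
$$\Psi_n^\partial(x)=\Psi_n^\circ(x)-\tilde{\mathbb E}_x\big[W(m_\partial)\,\mathsf K^\circ\Psi_n^\circ(N(m_\partial));\ m_\partial<\infty\big],$$
$$\Psi_n=\Psi_n^\partial+\sum_m\mathsf K^m\mathbf 1_\partial\,\mathsf K\Psi_n^\partial.$$
By (34) and dominated convergence, (33) passes first to $\Psi_n^\partial$ and then to $\Psi_n$.

Finally, take a state at which the limit in (33) is positive, and set its coordinates in $\{1\}\cup\mathcal O$ equal to a large number $a$. Then $m_\partial\ge ca$. By (34), the subtracted expectation is at most $Ca^Ce^{-ca}n^{-\kappa}$. So $\lim n^\kappa\Psi_n(x)>0$ at this state. We can now pass to the limit in (21), using (22).

**Theorem 3.** *Under the assumptions of Section 2, let all queues be $k$-limited, and suppose that (19) holds. Then there is a constant $c_1\in(0,\infty)$ such that*
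$$\mathbb P(N_1=n)\sim c_1\,n^{-\kappa}\zeta^{-n},$$
*where $\zeta$ is given by Theorem 2 and $\kappa$ by (20).*

## 7 Symmetric model

Consider three $1$-limited queues, each with arrival rate $\lambda$. Let the service times and the total switch-over time in a cycle be exponential with mean one. The stability condition is $\lambda<1/4$.

We look for a solution of (16) in which $Q_2$ and $Q_3$ are critical. With $y=1/(1-w)$, the equations become
$$\tau=4y,\qquad z_2=z_3=\frac1{4\lambda y},\qquad\zeta=\frac{y^4}{z_2^2},\qquad\frac{y-1}y=\lambda(\zeta+2z_2-3).$$
The two queues are critical if and only if $(4\lambda)^{-1/2}<y<(4\lambda)^{-1}$.

At the left end of this interval, the right side of the last equation is $(y-1)(y+3)/(4y^2)$, which is smaller than the left side. At the right end it is $(y^4-1)/(4y)$, which is larger. So there is a root inside the interval. By uniqueness it gives the regime of Theorem 2, and (19) holds.

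Here $V=4y^2$, so the correlation in $\Gamma$ is $1/5$. The cone $\Gamma^{-1/2}\mathbb R_+^2$ has opening angle $\arccos(-1/5)$. Thus, for every $0<\lambda<1/4$,
$$\mathbb P(N_1=n)\sim c_1n^{-\kappa}\zeta^{-n},\qquad\kappa=1+\frac{\pi}{\arccos(-1/5)}\approx2.773.$$

The only rational cosines of rational multiples of $\pi$ are $0$, $\pm1/2$ and $\pm1$, so $\kappa$ is irrational. As $z\uparrow\zeta$, the second derivative of $\mathbb Ez^{N_1}$ is asymptotic to a positive multiple of $(\zeta-z)^{\kappa-3}$. By Puiseux's theorem, an algebraic function has only rational exponents at its singularities. We conclude that the p.g.f. of $N_1$, and hence also the joint p.g.f., is not algebraic at any stable load.

## 8 Discussion and Conclusion

We have determined the exponential rates of the joint queue-length tail for any number of queues with fixed service limits. For the $k$-limited discipline, we also found the exact asymptotics of each marginal under (19). The rates and the exponent $\kappa$ can be obtained without computing the stationary distribution. The constant $c_1$ is not explicit, and in the borderline cases excluded by (19) we obtain only the exponential rate.

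Of the three disciplines in [1], the $k$-limited one is covered here for every $k$ and for non-exponential service times. A queue with an autonomous server acts on the other queues as an extra switch-over time. Our results for those other queues therefore remain valid in its presence.

The time-limited discipline with an exponential timer is not covered. For that discipline, the exponent of a full visit is not the sum of a function of $t$ and a function of $w$. The minimizer $\ell_j$ then depends on $w$, and the monotonicity used in Section 4.3 is lost. Whether such a system admits a comparably explicit formula remains open.

## References

[1] A. Al Hanbali, R. de Haan, R. J. Boucherie and J.-K. van Ommeren. Time-limited and k-limited polling systems: a matrix analytic solution. arXiv:0910.0702, 2009.

[2] F. Baccelli and S. Foss. Ergodicity of Jackson-type queueing networks. *Queueing Systems* 17, 1994.

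[3] J. P. C. Blanc. Performance evaluation of polling systems by means of the power-series algorithm. *Annals of Operations Research* 35, 1992.

[4] A. Bostan, K. Raschel and B. Salvy. Non-D-finite excursions in the quarter plane. *Journal of Combinatorial Theory, Series A* 121, 2014.

[5] W. Chang and D. G. Down. Exact asymptotics for $k_i$-limited exponential polling models. *Queueing Systems* 42, 401–419, 2002.

[6] F. Delcoigne and A. de La Fortelle. Large deviations rate function for polling systems. *Queueing Systems* 41, 13–44, 2002.

[7] D. Denisov and V. Wachtel. Random walks in cones. *Annals of Probability* 43, 2015.

[8] D. Denisov and V. Wachtel. Alternative constructions of a harmonic function for a random walk in a cone. *Electronic Journal of Probability* 24, 2019. arXiv:1805.01437.

[9] R. D. Foley and D. R. McDonald. Bridges and networks: exact asymptotics. *Annals of Applied Probability* 15, 2005.

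[10] C. Fricker and M. R. Jaïbi. Monotonicity and stability of periodic polling models. *Queueing Systems* 15, 1994.

[11] K. K. Leung. Cyclic-service systems with probabilistically-limited service. *IEEE Journal on Selected Areas in Communications* 9, 1991.

[12] M. Miyazawa. Markov modulated fluid network process: tail asymptotics of the stationary distribution. arXiv:1912.05177, 2019.

[13] T. Ozawa. Asymptotics for the stationary distribution in a discrete-time two-dimensional quasi-birth-and-death process. *Queueing Systems* 74, 2013.

[14] T. Ozawa. Asymptotic property of the occupation measures in a multi-dimensional skip-free Markov modulated random walk. arXiv:2002.06539, 2020.

[15] J. A. C. Resing. Polling systems and multitype branching processes. *Queueing Systems* 13, 1993.
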